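# Online Convex Optimization with Switching Cost and Inexact Delayed Gradients: A Staircase of Query Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex optimization with switching cost when an algorithm sees only $K$ gradients of the previous objective function, each with relative error at most $\alpha$. The functions are $L$-smooth and $\mu$-strongly convex on $\mathbb R^d$, with $L\ge1$, $\kappa=L/\mu$ and $\alpha=\kappa^{-a}$. We show that the competitive ratio has a threshold in $K$. Above it, a deterministic algorithm is $O(L\kappa)$-competitive. Below it, every randomized algorithm has a ratio exponential in $d$.

In high dimension, the threshold is $\alpha\sqrt\kappa$, up to powers of $\ln\kappa$. When $d$ is at most a small power of $\kappa$ and $1/(2a)$ is not an integer, it is $(d\ln\kappa)^{\lfloor 1/(2a)\rfloor}$, up to powers of $\ln(d\ln\kappa)$. Thus there are infinitely many transitions, at $\alpha=\kappa^{-1/2},\kappa^{-1/4},\kappa^{-1/6},\dots$.

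Two consequences concern the minimization of one fixed function. The accelerated rate $\sqrt\kappa$ survives every polynomially small relative error, up to logarithmic factors. In contrast, a relative error of $1/d$ rules out every method that uses $\mathrm{poly}(d,\ln\kappa)$ gradients.

## 1. Introduction

In online convex optimization with switching cost (OCO-S), an algorithm $\mathcal A$ picks actions $x_1,\dots,x_T\in\mathbb R^d$ and pays
$$C_{\mathcal A}=\sum_{t=1}^T f_t(x_t)+c(x_t,x_{t-1}).\tag{1}$$
The switching cost $c$ is either quadratic, $\frac12\|x_t-x_{t-1}\|^2$, or linear, $\|x_t-x_{t-1}\|$. The competitive ratio $\mathrm{cr}_{\mathcal A}$ is the worst-case ratio of $C_{\mathcal A}$ to the offline optimum $C_{\mathsf{OPT}}$. The model originates in data center provisioning [4]. If $f_t$ is known before $x_t$ is picked, the best ratio for the quadratic cost is $\Theta(1/\sqrt\mu)$ as $\mu\to0$ [3].

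Senapati and Vaze [1] introduced the *limited information* setting, in which only gradients of $f_{t-1}$ can be queried at time $t$. They showed that online multiple gradient descent (OMGD) [5] is $O((L+1)(1+1/\mu))$-competitive with $\Theta(\kappa)$ gradients per round. They also showed that acceleration lowers this count to $O(\sqrt\kappa\ln\kappa)$. Their gradients are exact.

Shah, Chandrasekhar and Vaze [2] allowed errors smaller than the gradient itself, in dimension one. There, such an error never changes the direction towards the minimizer. In higher dimension it can, because a gradient may be within an angle of order $\kappa^{-1/2}$ of being orthogonal to that direction.

For one fixed function this does little harm, since inexact descent steps still reduce the function value and the reductions accumulate. In OCO-S the function is replaced after $K$ queries, and only progress towards the minimizer carries over. This raises the question that we address.

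> *How many delayed gradients of a given precision are needed in each round for a good competitive ratio?*

The difficulty is that a small component of the gradient becomes visible only after the larger components have been driven close to zero. Doing so is an optimization problem in which the same difficulty may recur. We show that this recursion is both sufficient and unavoidable. Each level costs about $d\ln\kappa$ calls to the level below, and compensates for a factor $\alpha^{-2}$ in the condition number.

**Notation.** Norms are Euclidean. We write $x_t^\star$ and $f_t^\star$ for the minimizer and the minimum of $f_t$. With $x_0^\star=0$, let $\mathcal P_T^\star=\sum_{t=1}^T\|x_t^\star-x_{t-1}^\star\|$ and $\mathcal P_{2,T}^\star=\sum_{t=1}^T\|x_t^\star-x_{t-1}^\star\|^2$.

## 2. Contributions

### 2.1 Quadratic Switching Cost

Let $L\ge1$ and $\alpha=\kappa^{-a}$, where $0<a<\frac12$ and $\frac1{2a}$ is not an integer. Put $\ell=\lfloor\frac1{2a}\rfloor$. Our main result, Theorem 2, has three parts, with constants that depend only on $a$.

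1. A deterministic algorithm is $O(L\kappa)$-competitive with $O\big((\ln\kappa)^\ell\min\{d^\ell,\alpha\sqrt\kappa\}\big)$ gradients per round.

2. Suppose $C\le d\le\kappa^c$. With at most $c\,\big(d\ln\kappa/\ln(d\ln\kappa)\big)^\ell$ gradients per round, every randomized algorithm has ratio $L\kappa^{\Omega(d)}$. Exhaustive search with one gradient per round already achieves $L\kappa^{O(d)}$ (Lemma 6).

3. Suppose $d\ge\kappa^4$. With at most $\alpha\sqrt\kappa/50$ gradients per round, every randomized algorithm has a ratio exponential in $d$.

If $\alpha\le(12\kappa)^{-1/2}$, one gradient per round suffices (Theorem 1). Section 5.3 gives the consequences for dynamic regret and for a fixed function.

### 2.2 Linear Switching Cost

The same thresholds apply. Above them, the cost is bounded by the path lengths, with coefficients polynomial in $L$ and $\kappa$. Below them, it can be exponential in $d$ although the minimizer never moves.

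### 2.3 Comparison with prior work

The competitive analyses under delay in [1, 6] and the tracking bounds in [7] assume exact information. Specific inexact online methods are analyzed in [8]. We know of no earlier result that determines the number of inexact gradients needed per round. Table 1 summarizes the comparison.

| Work | Gradient error | Dimension | Gradients per round | Ratio |
|---|---|---|---|---|
| [1] | none | any | $O(\sqrt\kappa\ln\kappa)$ | $O(L+L/\mu)$ |
| [1] | none | any | any | $\Omega(L+L/\sqrt\mu)$ |
| this work | $\alpha$ | any | $O((\ln\kappa)^\ell\min\{d^\ell,\alpha\sqrt\kappa\})$ | $O(L/\alpha^2+L/\mu)$ |
| this work | $\alpha$ | $C\le d\le\kappa^c$ | $\le c\,(d\ln\kappa/\ln(d\ln\kappa))^\ell$ | $L\kappa^{\Theta(d)}$ |
| this work | $\alpha$ | $d\ge\kappa^4$ | $\le\alpha\sqrt\kappa/50$ | $\ge\frac\mu8e^{d/(16\kappa^3)}$ |

*Table 1. Quadratic switching cost with delayed gradients, for $L\ge1$.*

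The relative error model is classical [9]. For a fixed function, the analyses that we know keep the accelerated rate when $\alpha$ is of order $\kappa^{-1/2}$ or smaller [10, 11].

Our algorithm uses inexact proximal steps [12, 13], Nesterov's method [14] and accuracy certificates for cutting-plane methods [15]. Recursive cutting-plane algorithms and multilevel lower bounds have been developed for a different resource, memory [16, 17].

The high-dimensional lower bound adapts the random maximum of affine functions in [18, 19]. The low-dimensional lower bound is our main technical contribution. It uses the shifted grids of [20].

## 3. Problem Setting

The feasible set is $\mathbb R^d$, and $x_0=0$. A vector $\hat g$ is an **$\alpha$-gradient** of $h$ at $x$ if
$$\|\hat g-\nabla h(x)\|\le\alpha\|\nabla h(x)\|.$$
The parameters $L,\mu$ and $\alpha\in(0,1)$ are known.

**A1.** Before choosing $x_t$, $t\ge2$, the algorithm may query $f_{t-1}$ at $K\ge1$ adaptively chosen points. Each query returns an $\alpha$-gradient. The algorithm remembers all earlier answers. As in [1], it sees no function values.

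**A2.** Each $f_t:\mathbb R^d\to\mathbb R_{\ge0}$ is $L$-smooth and $\mu$-strongly convex.

Our upper bounds hold for arbitrary errors. Our lower bounds concern the expected cost of a randomized algorithm. In them, the functions and the answer at every point are fixed in advance. We count queries, not arithmetic operations.

## 4. Algorithm

For a smooth convex function $h$ and $s>0$, the Moreau envelope is
$$h^{(s)}(z)=\min_x\Big\{h(x)+\frac1{2s}\|x-z\|^2\Big\},\qquad h^{(0)}=h.$$
We use the following standard facts [21].

- If $p$ attains the minimum, then $\nabla h^{(s)}(z)=(z-p)/s=\nabla h(p)$.
- We have $h^{(s)}\le h$, and the two functions have the same minimizers and minimum.
- We have $(h^{(s)})^{(s')}=h^{(s+s')}$.
- If $h$ is $L$-smooth and $\mu$-strongly convex, the corresponding constants of $h^{(s)}$ are $(1/L+s)^{-1}$ and $(1/\mu+s)^{-1}$.

The algorithm rests on the next lemma, proved in Appendix A. It reduces the smoothness constant by a factor of up to $1/(12\beta^2)$, while the relative error $\beta$ grows only fivefold.

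**Lemma 1.** *Let $h$ be convex and $\Lambda$-smooth, let $1<Q\le1/(12\beta^2)$, and put $s=(Q-1)/\Lambda$. A $5\beta$-gradient of $h^{(s)}$ at any point can be computed from at most $C\min\{d,\sqrt Q\}\ln(1/\beta)$ $\beta$-gradients of $h$. Here $C$ is an absolute constant.*

Fix a depth $\ell\ge1$ and a target smoothness $\Lambda<L$. Let
$$Q=(L/\Lambda)^{1/\ell},\qquad s_k=(Q^k-1)/L.$$
Then $f^{(s_k)}$ is $(L/Q^k)$-smooth. Define procedures recursively.

- $\mathrm{Grad}_0$ makes one query to $f$.
- $\mathrm{Grad}_k$ runs Lemma 1 on $h=f^{(s_{k-1})}$, with $\mathrm{Grad}_{k-1}$ as its oracle.

We also allow $\ell=0$, with $\Lambda=L$ and $s_0=0$.

**Algorithm 1: Online Recursive Proximal Descent (ORPD).**

1. Choose $x_1=x_0$.
2. For $t=2,\dots,T$, compute $\hat g=\mathrm{Grad}_\ell(x_{t-1})$ for $f=f_{t-1}$, and choose $x_t=x_{t-1}-\hat g/(16\Lambda)$.

## 5. Quadratic Switching Cost

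### 5.1 Competitive Ratio

**Lemma 2.** *Let $\mu\le\Lambda\le L$, $s=1/\Lambda-1/L$ and $12\beta^2\Lambda\le\mu$. Suppose that $x_1=0$ and $x_{t+1}=x_t-\hat g_t/(16\Lambda)$, where $\hat g_t$ is a $\beta$-gradient of $f_t^{(s)}$ at $x_t$. Then, for every sequence $u_0=0,u_1,\dots,u_T$,*
$$C_{\mathcal A}\le\sum_tf_t^\star+O(L+1)\Big[\frac1\Lambda\sum_t\big(f_t(u_t)-f_t^\star\big)+\frac\Lambda\mu\sum_t\|u_t-u_{t-1}\|^2\Big].$$

*Proof.* Put
$$g=\nabla f_t^{(s)}(x_t),\quad D_t=f_t^{(s)}(x_t)-f_t^\star,\quad h_t=f_t(u_t)-f_t^\star,\quad e=x_t-u_t.$$
The envelope is $\Lambda$-smooth and $\frac\mu2$-strongly convex. Hence $\|g\|^2\le2\Lambda D_t$ and $\|\hat g_t\|^2\le8\Lambda D_t$, and
$$\langle g,e\rangle\ge D_t-h_t+\frac\mu4\|e\|^2.$$
The gradient error changes this inner product by at most
$$\beta\|g\|\|e\|\le\frac{\|g\|^2}{4\Lambda}+\beta^2\Lambda\|e\|^2\le\frac{D_t}2+\frac\mu8\|e\|^2.$$
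With $\theta=\mu/(64\Lambda)$, expanding the square gives
$$\|x_{t+1}-u_t\|^2\le(1-\theta)\|x_t-u_t\|^2-\frac{D_t}{32\Lambda}+\frac{h_t}{8\Lambda}.\tag{2}$$
Moreover, $(1-\theta)\|x_t-u_t\|^2\le\|x_t-u_{t-1}\|^2+\|u_t-u_{t-1}\|^2/\theta$. Summing over $t$, we get
$$\sum_tD_t\le4\sum_th_t+\frac{2048\Lambda^2}\mu\sum_t\|u_t-u_{t-1}\|^2.\tag{3}$$

It remains to bound both costs by $D_t$. The switching cost satisfies $\frac12\|x_{t+1}-x_t\|^2\le D_t/(64\Lambda)$. For $s>0$, let $p$ attain the minimum defining $f_t^{(s)}(x_t)$. Smoothness at $p$ gives
$$f_t(x_t)-f_t^\star\le f_t(p)-f_t^\star+\Big(\frac1s+\frac L2\Big)\|x_t-p\|^2\le\frac{2L}\Lambda D_t.\tag{4}$$
For $s=0$ the bound in (4) is immediate. Combining these bounds with (3) proves the lemma. ∎

**Theorem 1.** *Let $\ell\ge0$ and $\beta=5^\ell\alpha$. Suppose that*
$$\mu\le\Lambda\le L,\qquad12\beta^2\Lambda\le\mu,\qquad L/\Lambda\le(12\beta^2)^{-\ell}.$$
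*Then ORPD makes at most $(C\ln\frac1\alpha)^\ell\min\{d^\ell,\sqrt{L/\Lambda}\}$ queries per round, and*
$$\mathrm{cr}_{\rm ORPD}=O\Big((L+1)\Big(\frac1\Lambda+\frac\Lambda\mu\Big)\Big).$$

*Proof.* If $\Lambda=L$, use depth zero. Otherwise $1<Q\le1/(12\beta^2)$, so Lemma 1 applies at every level. By induction, $\mathrm{Grad}_k$ returns a $5^k\alpha$-gradient of $f^{(s_k)}$. The query counts of the levels multiply. Apply Lemma 2 with the actions of $\mathsf{OPT}$ as $u_t$. ∎

### 5.2 Lower Bounds on the Competitive Ratio

We keep the minimizer fixed and hide it behind a new random function in each round. Split $\mathbb R^d=\mathbb R^n\times\mathbb R^{d-n}$ with $n\ge2$, and let $x^0$ denote the first block of $x$.

**Definition 1.** A **$(\pi,r)$-mask** consists of a random seed $\xi$ together with the following objects.

- For each $v$ in the unit ball of $\mathbb R^n$, a function $f_{\xi,v}$ that satisfies A2 and has minimum $0$ at $(v,0)$.
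- A map $O_\xi:\mathbb R^d\to\mathbb R^d\cup\{\mathsf{fail}\}$ that does not depend on $v$.

They must have two properties.

1. If $O_\xi(x)\ne\mathsf{fail}$ and $\|x^0-v\|>r$, then $O_\xi(x)$ is an $\alpha$-gradient of $f_{\xi,v}$ at $x$.
2. Every deterministic strategy making $K$ adaptive queries to $O_\xi$ receives $\mathsf{fail}$ with probability at most $\pi$.

**Lemma 3.** *Suppose that a $(\pi,r)$-mask exists and $T(\pi+Kr^n)\le\frac14$. For every randomized algorithm there is an instance of length $T$ with $\mathbb E\sum_tf_t(x_t)\ge\mu T/16$. In this instance, all $f_t$ vanish at a common point of norm at most $1$. In particular, $\mathrm{cr}_{\mathcal A}\ge\mu T/8$.*

*Proof.* Draw $v$ uniformly from the unit ball, draw independent seeds $\xi_t$, and let $f_t=f_{\xi_t,v}$. Answer a query with $O_{\xi_t}$ when the hypotheses of property 1 hold. Otherwise, answer with the exact gradient.

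Fix the algorithm's random choices. Consider the ideal run, in which every answer comes from $O_{\xi_t}$ and $\mathsf{fail}$ is replaced by $0$. This run is independent of $v$.

The probability that it contains a failure, or a query with $\|x^0-v\|\le r$, is at most $T(\pi+Kr^n)\le\frac14$. Outside this event, the real and ideal runs coincide.

For each $t$, the ideal action has $\|x_t^0-v\|\le\frac12$ with probability at most $2^{-n}\le\frac14$. Thus, in the real run, $f_t(x_t)\ge\mu/8$ with probability at least $\frac12$. Averaging gives the required instance. Finally, $\mathsf{OPT}$ can move to $(v,0)$ at once and pay at most $\frac12$. ∎

We construct two masks, in Appendices C and D.

**Lemma 4.** *If $d\ge\kappa^4$ and $K\le\alpha\sqrt\kappa/50$, the hypothesis of Lemma 3 holds for some $T\ge\exp(d/(16\kappa^3))$.*

**Lemma 5.** *There is an absolute constant $C_0$ with the following property. Let $\ell\ge1$ and $d\ge4\ell$, and suppose that $\gamma:=\alpha^2\kappa^{1/\ell}\ge(C_0d)^{96}$. If*
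$$K<B^\ell,\qquad\text{where }B=\Big\lfloor\frac{d\ln\gamma}{192\,\ell\ln(Kd)}\Big\rfloor,$$
*then the hypothesis of Lemma 3 holds for some $T\ge\gamma^{d/(192\ell)}$.*

In Lemma 5, the coordinates after $x^0$ form $\ell$ blocks of rapidly increasing curvature. The gradient in each block hides the earlier blocks, unless the query lies very close to a secret surface. Locating this surface takes $B$ queries. The surface varies randomly with the earlier blocks, so the search must be repeated whenever those coordinates move appreciably. The costs of the levels therefore multiply.

We can now state the main result.

**Theorem 2.** *Fix $a\in(0,\frac12)$ with $\frac1{2a}\notin\mathbb Z$, and let $\ell=\lfloor\frac1{2a}\rfloor$. There are $c,C>0$, depending only on $a$, such that the following hold whenever $L\ge1$, $\kappa\ge C$ and $\alpha=\kappa^{-a}$.*

1. *If $K\ge C(\ln\kappa)^\ell\min\{d^\ell,\alpha\sqrt\kappa\}$, then ORPD achieves*
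$$\mathrm{cr}_{\rm ORPD}\le CL(\alpha^{-2}+\mu^{-1})\le2CL\kappa.$$
2. *If $C\le d\le\kappa^c$ and $K\le c\big(d\ln\kappa/\ln(d\ln\kappa)\big)^\ell$, then every randomized algorithm has*
$$\mathrm{cr}_{\mathcal A}\ge L\kappa^{cd}.$$
3. *If $d\ge\kappa^4$ and $K\le\alpha\sqrt\kappa/50$, then every randomized algorithm has*
$$\mathrm{cr}_{\mathcal A}\ge\frac\mu8\exp\Big(\frac d{16\kappa^3}\Big).$$

*Proof.* For part 1, take $\beta=5^\ell\alpha$ and $\Lambda=\mu/(12\beta^2)$ in Theorem 1. Its hypotheses hold for large $\kappa$, because $2a<1<2a(\ell+1)$. Moreover, $\sqrt{L/\Lambda}=O(\alpha\sqrt\kappa)$.

For part 2, let $\delta=1/\ell-2a>0$, so that $\gamma=\kappa^\delta$ in Lemma 5. For small $c$ and large $C$, we have $d\ge4\ell$ and $\gamma\ge(C_0d)^{96}$. We also have $\ln(Kd)\le(\ell+1)\ln(d\ln\kappa)$. Hence
$$B\ge\frac{\delta\,d\ln\kappa}{384\,\ell(\ell+1)\ln(d\ln\kappa)},$$
and $K<B^\ell$ for small $c$. Lemmas 3 and 5 give
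$$\mathrm{cr}_{\mathcal A}\ge\frac L{8\kappa}\,\kappa^{\delta d/(192\ell)}\ge L\kappa^{cd}.$$

Part 3 follows from Lemmas 3 and 4. ∎

The depth in Lemma 5 may grow with $\kappa$. This gives a bound polynomial in $\kappa$ already in polylogarithmic dimension.

**Corollary 1.** *Let $\kappa$ be sufficiently large, $\ln^4\kappa\le d\le\kappa^{1/100}$ and $\alpha\ge1/d$. If $K<\kappa^{1/400}$, then every randomized algorithm has $\mathrm{cr}_{\mathcal A}\ge\frac\mu8\exp(d/\ln\kappa)$.*

*Proof.* Take $\ell=\lfloor\ln\kappa/(100\ln d)\rfloor\ge\ln\kappa/(200\ln d)$. Then
$$d\ge4\ell,\qquad\gamma\ge d^{98}\ge(C_0d)^{96},\qquad\frac{d\ln\gamma}{192\ell}\ge\frac{2d}{\ln\kappa}.$$
Since $\ln(Kd)\le\ln\kappa$, we get $B\ge\sqrt d$ and $B^\ell\ge\kappa^{1/400}$. Apply Lemmas 3 and 5. ∎

The exponent in part 2 of Theorem 2 has the correct order. Appendix E proves the matching bound.

**Lemma 6.** *If $L\ge1$ and $\alpha\le\frac12$, a deterministic algorithm with $K=1$ has competitive ratio $L(2\kappa)^{O(d)}$.*

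**Remark 1.** One more level improves the ratio in part 1 of Theorem 2. Apply Theorem 1 with depth $\ell+1$, $\beta=5^{\ell+1}\alpha$ and
$$\Lambda=\max\big\{\mu,\ \min\{\sqrt\mu,\ \mu/(12\beta^2)\}\big\}.$$
With $O((\ln\kappa)^{\ell+1}\min\{d^{\ell+1},\sqrt\kappa\})$ queries, the ratio becomes $O(L(1+1/\sqrt\mu+\alpha^2/\mu))$. For $\alpha\le\mu^{1/4}$, this matches the lower bound for exact gradients in [1, Lemmas 9 and 10].

### 5.3 Dynamic Regret and a Fixed Function

Taking $u_t=x_t^\star$ in Lemma 2 shows that, above the threshold,
$$C_{\mathcal A}-C_{\mathsf{OPT}}=O\big((L+1)\kappa\,\mathcal P_{2,T}^\star\big).$$
Below the threshold, Lemma 3 gives regret at least $\mu T/16-\frac12$ with $\mathcal P_{2,T}^\star\le1$, for horizons exponential in $d$.

**Corollary 2.** *Consider minimizing one function that satisfies A2, using only $\alpha$-gradients.*

1. *For every fixed $a>0$ and $\alpha=\kappa^{-a}$, with $\kappa$ sufficiently large, the distance to the minimizer can be reduced by a factor $\epsilon\le\frac12$ with*
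$$O\big(\sqrt\kappa\,(\ln\kappa)^{\lfloor1/(2a)\rfloor+1}\ln(1/\epsilon)\big)\text{ queries.}$$
2. *Let $d$ be sufficiently large, $\alpha=1/d$ and $\kappa=\exp(d^{1/4})$. Suppose that the minimizer is known to lie in the unit ball. Locating it within distance $\frac12$, with probability above $\frac12$, requires at least $\exp(d^{1/4}/400)$ queries.*

*Proof.* For part 1, run ORPD with depth $\lfloor1/(2a)\rfloor+1$ and $\Lambda=\mu$. By (2), each round multiplies the squared distance by at most $63/64$.

For part 2, use the mask from Corollary 1, and apply the coupling in Lemma 3 to one round of queries followed by the output. ∎

With exact gradients, the task in part 2 takes only $O(d\ln\kappa)$ queries by the center of gravity method.

## 6. Linear Switching Cost

For the linear cost, the bounds in [1] are expressed through the path lengths. The thresholds above determine when a bound of this form holds with polynomial coefficients.

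**Theorem 3.** *With linear switching cost and the hypotheses of Theorem 1,*
$$C_{\rm ORPD}\le\sum_tf_t^\star+O(\Lambda/\mu)\big(L\,\mathcal P_{2,T}^\star+\mathcal P_T^\star\big).$$
*Under the hypotheses of Lemma 4 or Lemma 5, with the horizon $T$ given there, every randomized algorithm has expected cost at least $\mu T/16$ on some instance with $C_{\mathsf{OPT}},\mathcal P_T^\star,\mathcal P_{2,T}^\star\le1$.*

*Proof.* Take $u_t=x_t^\star$. Equations (3) and (4) bound the hitting cost. Put $e_t=\|x_t-x_t^\star\|$. By (2),
$$e_{t+1}\le(1-\theta/2)e_t+\|x_{t+1}^\star-x_t^\star\|,\qquad\|x_{t+1}-x_t\|\le2e_t.$$
The total movement is therefore at most $4\mathcal P_T^\star/\theta$. The second assertion follows from Lemma 3. ∎

## 7. Conclusion

For polynomially small relative errors, we determined the number of delayed gradients that separates polynomial from exponential competitive ratios. The result is tight up to logarithmic factors, in both low and high dimension. In low dimension, this number is a staircase function of the precision.

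Our bounds do not match in three ranges:

- for dimensions between $\kappa^c$ and $\kappa^4$;
- at the transition points $1/(2a)\in\mathbb Z$ in low dimension;
- for errors as large as $\kappa^{-o(1)}$, where our lower bounds still apply.

In particular, we do not know whether $\kappa^{1/2+o(1)}$ queries suffice for a constant relative error.

# Appendices

## Appendix A. Proof of Lemma 1

Fix a point $z$. The function $H(x)=sh(x)+\frac12\|x-z\|^2$ is $1$-strongly convex and $Q$-smooth. Let $p$ be its minimizer, and put $R=\|z-p\|$. Since $\nabla h^{(s)}(z)=(z-p)/s$, it suffices to find a point within $5\beta R$ of $p$.

A query to $h$ at $x$ yields a vector $G=\nabla H(x)+\nu$. Write
$$\nabla H(x)=s(\nabla h(x)-\nabla h(p))+(x-p).$$
The two summands have nonnegative inner product, and $s\|\nabla h(p)\|=R$. Therefore
$$\|\nu\|\le\beta s\|\nabla h(x)\|\le\beta\big(\|\nabla H(x)\|+R\big).\tag{5}$$
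We give two methods and use the cheaper one.

**Center of gravity.** Query $z$, and put $\bar R=2\|G\|\in[R,3QR]$. If $\bar R=0$, return $z$. Otherwise, start with the ball $S$ of radius $\bar R$ around $z$.

At step $i$, query the centroid $q_i$ of the remaining set and obtain $G_i$. Keep the part where $\langle G_i,x-q_i\rangle\le0$, and stop early if $G_i=0$. By Grünbaum's theorem [22], each cut leaves at most a fraction $1-1/e$ of the volume.

Let $\epsilon=\beta^2/(78Q^3)$. After $O(d\ln(1/\beta))$ cuts, the remaining volume is below $\epsilon^d\operatorname{vol}(S)$. Thus, for every $u\in S$, some point of $(1-\epsilon)u+\epsilon S$ has been removed. Since $\|G_i\|\le13Q^2R$, it follows that
$$\min_i\langle G_i,q_i-u\rangle\le2\epsilon\bar R\max_i\|G_i\|\le\beta^2R^2.$$
This bound also holds after an early stop.

Choose a probability vector $w$ that minimizes $\max_{u\in S}\sum_iw_i\langle G_i,q_i-u\rangle$. This requires no further queries. By the minimax theorem, the minimum is at most $\beta^2R^2$.

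For $e_i=q_i-p$, strong convexity and smoothness give
$$\langle\nabla H(q_i),e_i\rangle\ge\frac12\|e_i\|^2+\frac1{2Q}\|\nabla H(q_i)\|^2.$$
Using (5), Young's inequality and $\beta^2Q\le\frac1{12}$, we obtain
$$\langle G_i,e_i\rangle\ge\frac14\|e_i\|^2-2\beta^2R^2.$$
Taking $u=p$ now gives $\|\sum_iw_iq_i-p\|^2\le12\beta^2R^2$.

**Acceleration.** Let $\tau=1/(2\sqrt Q)$ and start with $y=w=z$. Repeatedly query $q=(y+\tau w)/(1+\tau)$, obtain $G$, and set
$$m=(1-\tau)w+\tau q,\qquad y^+=q-G/Q,\qquad w^+=m-\tau G.$$
Write $\Delta=H-H(p)$, $g=\nabla H(q)$ and $E=\Delta(y)+\frac12\|w-p\|^2$. Smoothness gives
$$\Delta(y^+)\le\Delta(q)-\frac{\|g\|^2-\|\nu\|^2}{2Q}.$$
Since $\tau(m-q)=(1-\tau)(q-y)$, we have
$$\tau\langle g,m-p\rangle\ge\Delta(q)-(1-\tau)\Delta(y)+\frac\tau2\|q-p\|^2.$$
Also, $\|m-p\|^2\le(1-\tau)\|w-p\|^2+\tau\|q-p\|^2$. The point $m$ lies between $y$ and $w$, so $\|m-p\|^2\le2E$. Hence $\|\nu\|\|m-p\|\le\|\nu\|^2+E/2$.

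Expanding $\|w^+-p\|^2$ and combining these inequalities yields
$$E^+\le(1-\tau/2)E-\tau^2\|g\|^2+3\tau\|\nu\|^2\le(1-\tau/2)E+6\tau\beta^2R^2.$$
The last step uses (5) and $6\beta^2\le\tau$. Initially, $E\le QR^2$. After $O(\sqrt Q\ln(1/\beta))$ steps, $E\le\frac{25}2\beta^2R^2$, and we return $w$. ∎

## Appendix B. A Smooth Maximum

Both masks use the function
$$\operatorname{smax}_\eta(V)=\max_p\Big\{\langle p,V\rangle-\frac\eta2\|p\|^2\Big\},$$
where $p$ ranges over probability vectors. It is convex and nondecreasing in each coordinate. Adding a constant to all coordinates adds that constant to its value.

Its gradient $p(V)$ is the projection of $V/\eta$ onto the simplex, so it is $(1/\eta)$-Lipschitz. The projection has the form $p_i=(V_i/\eta-\lambda)_+$ with every $p_i\le1$. Consequently,
$$V_i\le\max_{i'}V_{i'}-\eta\quad\Longrightarrow\quad p_i=0.\tag{6}$$
Deleting coordinates of weight zero does not change the other weights.

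## Appendix C. Proof of Lemma 4

Write $x=(x^0,y)$, with $n=\lceil d/2\rceil$. Put $A=\kappa/6$ and $R=\sqrt{45KA}$. The hypothesis implies $\kappa\ge2500$ and $360K^2\le\alpha^2A$.

We construct the mask for $\|v\|\le R$. The rescaling $f(x)\mapsto f(Rx)/R^2$ then gives the unit ball, and preserves $L$, $\mu$ and $\alpha$.

**The functions.** The seed is a uniformly random orthonormal family $a_1,\dots,a_K$ in $\mathbb R^{d-n}$. Define
$$w(x^0)=45K\Big(\sqrt{1+\|x^0-v\|^2/R^2}-1\Big),$$
$$V_0=0,\qquad V_i=\langle a_i,y\rangle-3i+w(x^0)\quad(1\le i\le K),$$
$$f_{\xi,v}(x)=\mu\Big[\frac12\|x-(v,0)\|^2+A\operatorname{smax}_1(V)\Big]+\text{const}.$$
At $(v,0)$, only $V_0$ has positive weight. Thus $(v,0)$ is the minimizer, and we choose the constant to make the minimum zero.

The function $w$ is convex, with $\|\nabla w\|\le R/A$ and $\|\nabla^2w\|\le1/A$. The Jacobian of $V$ has norm at most $1+\sqrt KR/A\le2$. Hence $f_{\xi,v}$ is $\mu$-strongly convex, and its smoothness constant is at most $\mu(2+4A)\le L$.

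**The answers.** Call a query *far* if $\|y\|>\kappa^{3/2}$, and *near* otherwise.

For a far query, return $\mu x$. The error is at most $\mu(2R+A)\le2\mu A$. The true gradient has norm at least $\mu(\kappa^{3/2}-A)\ge2\mu A/\alpha$, so this answer is valid.

For a near query, return $\mathsf{fail}$ if $\langle a_K,y\rangle<-1$. Otherwise return
$$\mu\,(x^0,\ y+A\bar a),\qquad\bar a=\sum_{i=1}^Kp_ia_i,$$
where the weights are computed from the $K$ numbers $\langle a_i,y\rangle-3i$. This answer does not depend on $v$.

Suppose that $\|x^0-v\|>R/2$ and the query does not fail. Then $w\ge5K$ and $V_K\ge1$. By (6), $V_0$ has weight zero, so the $p_i$ are the true weights. The second block of the answer is therefore exact, and the error in the first block is at most $2\mu R$.

Every index of positive weight satisfies $\langle a_i,y\rangle\ge-3K$. Also, $\|\bar a\|^2\ge1/K$. Hence
$$\|y+A\bar a\|^2\ge\frac{A^2}K-6AK\ge\frac{A^2}{2K}\ge\frac{4R^2}{\alpha^2}.$$
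This proves property 1, with $r=\frac12$ after rescaling.

**The failure probability.** Consider the run that never fails and computes its $k$-th near answer using only $a_1,\dots,a_k$, where $k$ counts all queries. Its $k$-th query, with second block $y_k$, depends only on $a_1,\dots,a_{k-1}$.

Given these vectors, each $a_i$ with $i\ge k$ is uniform on the unit sphere of a space of dimension at least $d/4$. For a near query, the spherical cap bound gives
$$\Pr\big(|\langle a_i,y_k\rangle|>1\big)\le2e^{-d/(8\kappa^3)}.$$
If none of these events occurs, (6) gives weight zero to every $i>k$ at each near query $k$, and $\langle a_K,y_k\rangle\ge-1$. The run then coincides with the run against $O_\xi$, and no query fails.

We may thus take $\pi=2K^2e^{-d/(8\kappa^3)}$. Since $K^2\le\kappa$ and $d/\kappa^3\ge\kappa\ge2500$, the choice $T=\lceil e^{d/(16\kappa^3)}\rceil$ satisfies $T(\pi+K2^{-n})\le\frac14$. ∎

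## Appendix D. Proof of Lemma 5

Put
$$\Gamma=\gamma^{1/6}\ge(C_0d)^{16},\qquad b=\lfloor d/(2\ell)\rfloor,\qquad n=d-\ell b.$$
Then $\max\{2,d/(4\ell)\}\le b\le d/2\le n$. The definition of $B$ gives
$$(Kd)^B\le\Gamma^{b/8},\qquad2B\le\frac{d\ln\Gamma}{16}\le\Gamma^{1/8}.\tag{7}$$
For a small absolute constant $c_0$, set
$$\varepsilon=c_0d^{-5},\qquad\eta=\frac\varepsilon{10d\Gamma},\qquad\rho=\frac\eta{4dB},\qquad M=\frac{4d}{\alpha\rho}.$$
If $C_0$ is large in terms of $c_0$, then $1/\eta\le\Gamma^{3/2}$, and consequently
$$12\ell/\eta\le\Gamma^2,\qquad M\le\Gamma^2/\alpha.\tag{8}$$

### D.1 One level

Let $z\in\mathbb R^{d'}$ with $d'<d$. A *cell* is a closed unit cube in one of the $d$ grids
$$\mathbb Z^{d'}+\frac id\mathbf 1,\qquad0\le i<d.$$
Fix a smooth function with values in $[0,1]$ that is supported inside $(0,1)$ and equals $1$ on $[\frac1{2d},1-\frac1{2d}]$. Its first two derivatives can be taken to be $O(d)$ and $O(d^2)$. Taking its product over the coordinates gives a bump $\chi_c$ supported inside each cell $c$.

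At any point $z$, at most $d$ bumps are nonzero. At least one bump equals $1$. Indeed, each coordinate is at distance less than $\frac1{2d}$ from a grid hyperplane in at most one grid, and there are more grids than coordinates.

Let $\xi_{i,c}$, for $i\in[b]$ and cells $c$, be independent and uniform on $[0,1]$. For $y\in\mathbb R^b$, define
$$w_i(z)=\varepsilon\sum_c\xi_{i,c}\chi_c(z),\qquad V_i(z,y)=y_i-\frac1b\sum_{i'}y_{i'}+w_i(z),\qquad\psi=\operatorname{smax}_\eta(V).$$
For every choice of coefficients in $[0,1]$, and for small $c_0$,
$$0\le w_i\le\varepsilon d,\qquad\|\nabla w_i\|,\ \|\nabla^2w_i\|=O(\varepsilon d^4)\le\frac1{4d}.$$
In particular, the Jacobian of $V$ has norm at most $2$, and $\psi$ is $(5/\eta)$-smooth. Adding $\|z\|^2/(8d)$ makes every $V_i$ convex, and hence makes $\psi$ convex. With $p=p(V)$,
$$\nabla_y\psi=p-\mathbf 1/b,\qquad\|\nabla_y\psi\|\le1,\qquad\|\nabla_z\psi\|\le\frac1{4d}.\tag{9}$$

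Call $(z,y)$ *blocked* if some $p_i$ is zero. In that case, $\|\nabla_y\psi\|\ge1/b\ge2/d$. Since $\max_iV_i\ge0$, (6) also gives
$$\langle\nabla_y\psi,y\rangle=\sum_ip_i(V_i-w_i)\ge-\eta-\varepsilon d\ge-2\varepsilon d.$$
At a blocked point, we therefore have
$$\|y+\nabla_y\psi\|^2\ge\frac4{d^2}-4\varepsilon d\ge\frac3{d^2}.\tag{10}$$

### D.2 The functions

Write $y=(y^0,\dots,y^\ell)$, with $y^0\in\mathbb R^n$ and the other blocks in $\mathbb R^b$. Let $y^{<j}$ denote the blocks before $y^j$. Take independent copies $\psi_1,\dots,\psi_\ell$ of the construction above, in the appropriate dimensions. Their coefficients form the seed. Define
$$\Phi_v(y)=\frac12\|y-(v,0)\|^2+\sum_{j=1}^\ell\rho^{2j}\Big[\psi_j\Big(\frac{y^{<j}}{\rho^j},\frac{y^j}{\rho^j}\Big)-\operatorname{smax}_\eta(0)\Big].$$
For all coefficients in $[0,1]$, this function is $\frac12$-strongly convex and $(6\ell/\eta)$-smooth.

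Obtain $\Phi_v'$ by setting to zero, at each level $j$, the coefficients of all cells containing $(v,0)^{<j}/\rho^j$. At $(v,0)$, all the functions $w_i$ and their gradients then vanish, and all weights are uniform. Thus $\Phi_v'$ has minimum $0$ at $(v,0)$. Moreover, $\Phi_v'=\Phi_v$ wherever
$$\|y^0-v\|>r:=\sqrt d\,\rho.$$

Let $D$ multiply block $j$ by $M^j$, and put
$$f_{\xi,v}(x)=2\mu\,\Phi_v'(Dx).$$
This function is $\mu$-strongly convex and has minimum $0$ at $(v,0)$. By (8), its smoothness constant is at most
$$12\mu\ell M^{2\ell}/\eta\le\mu(\Gamma^6/\alpha^2)^\ell=L.$$

### D.3 The answers

For a query $x$, let $y=Dx$. If no level is blocked at $y$, return $\mathsf{fail}$. Otherwise, let $j$ be the largest blocked level. Return the vector whose $k$-th block is
$$2\mu M^k\nabla_k\Phi_v(y)\quad\text{for }k\ge j,\qquad2\mu M^ky^k\quad\text{for }k<j.$$
Here $\nabla_k$ is the gradient in block $k$. The answer does not depend on $v$, because $j\ge1$.

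Suppose that $\|x^0-v\|>r$. By (9), (10) and $\rho\le\frac12$,
$$\|\nabla_j\Phi_v(y)\|\ge\frac{\sqrt3\rho^j}d-\sum_{k>j}\frac{\rho^k}{4d}\ge\frac{\rho^j}d.$$
Thus the true gradient has norm at least $2\mu(M\rho)^j/d$.

By (9) and $\|v\|\le1$, we also have $\|\nabla_k\Phi_v(y)-y^k\|\le2\rho^k$ for every $k$. Since $M\rho=4d/\alpha$, the error is at most
$$2\mu\sum_{k<j}2(M\rho)^k\le8\mu(M\rho)^{j-1}=\alpha\cdot\frac{2\mu(M\rho)^j}d.$$
This proves property 1.

### D.4 Simulating the answers by probes

Fix a deterministic strategy with $K$ queries. We simulate its answers through the following operation, which is used only in the analysis.

A *probe* of one level at $q=(z,y)$ reveals the set
$$I(q)=\Big\{i:V_i(q)>\max_{i'}V_{i'}(q)-5\eta\Big\}.$$
The *cells of $q$* are those that meet the closed ball of radius $\eta$ around $z$. If $|I(q)|\ge2$, the probe also reveals $\xi_{i,c}$ for every $i\in I(q)$ and every cell $c$ of $q$. The probe is *full* if $I(q)=[b]$.

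Each $V_i$ is $2$-Lipschitz. By (6), indices outside $I(q)$ therefore have weight zero at all points within distance $\eta$ of $q$. On this ball, the probe has three properties:

- It determines the weights $p$.
- If it is not full, every point is blocked.
- If it is full, it determines $\nabla\psi$.

Given a query $y=Dx$, process the levels in the order $j=\ell,\dots,1$. At level $j$, use an earlier probe within distance $\eta$ of $y^{\le j}/\rho^j$ if there is one. Otherwise, make a new probe at that point. Stop if the probe used is not full, and proceed to the next level if it is full.

If this procedure stops at level $j$, then level $j$ is blocked. We know the weights at that level and the gradients of all higher levels. These determine the answer in D.3.

If the procedure passes every level, we say that the query *escapes*, and we end the simulation. A query can fail only if it escapes. Each level receives at most $K$ probes, and distinct probes of a level are more than $\eta$ apart.

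Two probes of the same level are *adjacent* if they have a cell in common. Their $z$-components are then at distance at most $2\sqrt d$.

### D.5 A full probe requires many nearby probes

Let $\mathcal E_j$ be the event that some full probe of level $j$, at the time it is made, belongs to a connected component with fewer than $B$ probes.

**Lemma 7.** $\Pr(\mathcal E_j)\le\Gamma^{-b/4}$.

*Proof.* Condition on the coefficients of all other levels. The probes $q_1,q_2,\dots$ of level $j$ are then chosen by a deterministic adaptive strategy.

If $\mathcal E_j$ occurs, record the following *witness*.

- The set $S\subseteq[K]$ of indices of the probes in the component. Its last probe is full, and $|S|<B$.
- For each $k\in S$, an index $a_k$ that maximizes $V_i(q_k)$.
- For each $i\in[b]$, the first $\tau_i\in S$ such that $i\in I(q_{\tau_i})$ and $|I(q_{\tau_i})|\ge2$.

Every $\tau_i$ exists because the last probe is full. There are at most $(Kd)^BB^b$ possible witnesses.

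Fix a witness, and replay the strategy up to step $\max S$, reading coefficients only as follows. At a step $k\notin S$, read all coefficients in the cells of $q_k$, and answer truthfully.

At a step $k\in S$, read the coefficients in these cells only for the indices in $A_k=\{i:\tau_i\le k\}$. Read the indices with $\tau_i<k$ first. Then read those with $\tau_i=k$, one at a time in increasing order. If $a_k\notin A_k$, answer $\{a_k\}$. Otherwise, answer as though only the indices in $A_k$ existed. Stop if the strategy becomes undefined.

If the witness is correct, the replay equals the real run. To see this, note that $|I(q_k)|\ge2$ implies $I(q_k)\subseteq A_k$, while $|I(q_k)|=1$ implies $I(q_k)=\{a_k\}$.

Call $i$ a *hit* if both of the following hold when it is read at step $\tau_i$.

1. None of the coefficients being read for $i$ has been read before.
2. The value $V_i(q_{\tau_i})$ is within $5\eta$ of the value of an index read earlier at that step.

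Some bump equals $1$ at the $z$-component of the probe. If condition 1 holds, the corresponding coefficient is uniform and independent of everything read so far. The conditional density of $V_i(q_{\tau_i})$ is then at most $1/\varepsilon$. Thus the conditional probability of a hit is at most $10\eta b/\varepsilon\le1/\Gamma$. The witness fixes the order in which the indices are tested, so
$$\Pr(\text{at least }b/2\text{ hits})\le2^b\Gamma^{-b/2}.$$

A correct witness produces at least $b/2$ hits. Condition 1 holds for every $i$, because probes outside $S$ share no cell with probes in $S$, and earlier probes in $S$ did not read index $i$.

For condition 2, all values indexed by $I(q_k)$ are within $5\eta$ of one another. If exactly one index has $\tau_i=k$, another member of $I(q_k)$ is read before it, so it is a hit. If several indices have $\tau_i=k$, all but possibly the first are hits.

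A union bound over the witnesses and (7) now give
$$\Pr(\mathcal E_j)\le(Kd)^B(2B)^b\Gamma^{-b/2}\le\Gamma^{-b/4}.\qquad∎$$

### D.6 The costs of the levels multiply

Suppose that none of the events $\mathcal E_j$ occurs, and let $N_j$ be the number of probes of level $j$.

A query $y$ that passes level $j$ is within $\eta$ of a full probe, in the coordinates of that level. The component of this probe has at least $B$ members. At least $B$ of them are within graph distance $B-1$ of it. Hence at least $B$ probes of level $j$ have $z$-components satisfying
$$\|z-y^{<j}/\rho^j\|\le2\sqrt d\,B.$$
Multiplying by $\rho$, we get
$$\|\rho z-y^{\le j-1}/\rho^{j-1}\|\le2\sqrt d\,B\rho\le\eta/2.$$

For $j\ge2$, every probe of level $j-1$ is made at $y^{\le j-1}/\rho^{j-1}$ for a query that passed level $j$. These probes are more than $\eta$ apart, so their associated sets of $B$ probes are disjoint. Therefore
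$$N_j\ge BN_{j-1}.$$

An escape would give $N_1\ge B$, and hence $K\ge N_\ell\ge B^\ell$. This contradicts the hypothesis. Thus property 2 holds with $\pi=\ell\Gamma^{-b/4}$.

Finally, $r\le1/\Gamma$ and $K\le\Gamma^{\ell/8}$, so $Kr^n\le\Gamma^{-b/4}$. Since $\Gamma^{b/8}\ge8(\ell+1)$, the choice
$$T=\lceil\Gamma^{b/8}\rceil\ge\gamma^{d/(192\ell)}$$
satisfies $T(\pi+Kr^n)\le\frac14$. This completes the proof of Lemma 5. ∎

## Appendix E. Proof of Lemma 6

Divide time into epochs, and keep the action $x$ fixed within each epoch. Let $e$ be the distance from $x$ to the minimizer in the first round of the epoch.

In that round, query $x$ and set $\bar R=2\|\hat g\|/\mu\in[e,3\kappa e]$. In the next $N\le(37\kappa^2)^d$ rounds, query the points of an $\bar R/(18\kappa^2)$-net of the ball of radius $\bar R$ around $x$. Then move to the net point whose answer had the smallest norm.

Let $P$ be the path length of the minimizers from the first round of this epoch to the first round of the next. Some net point has an answer of norm at most $\frac32L(e/(6\kappa)+P)$. Every queried point is within $2\|\hat g\|/\mu$ of its round's minimizer. The initial distance in the next epoch therefore satisfies
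$$e'\le e/2+4\kappa P.$$

By the Cauchy–Schwarz inequality, the sums over epochs satisfy
$$\sum P^2=O(N\mathcal P_{2,T}^\star),\qquad\sum e^2=O(\kappa^2N\mathcal P_{2,T}^\star).$$
Apart from the minima $f_t^\star$, an epoch costs $O(LN(e+P)^2+\kappa^2e^2)$. Hence
$$C_{\mathcal A}\le\sum_tf_t^\star+O(L\kappa^4N^2)\,\mathcal P_{2,T}^\star.$$
Senapati and Vaze [1, Lemma 5] proved that
$$C_{\mathsf{OPT}}\ge\sum_tf_t^\star+\frac\mu{2(\mu+4)}\mathcal P_{2,T}^\star.$$
Since $1/\mu\le\kappa$, the ratio is $L(2\kappa)^{O(d)}$. ∎
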